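\documentclass[11pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{A Greedy Proof for Coordination\\ using Implicit Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One controller sees an i.i.d.\ source $X^n$ and chooses actions $A^n$. A second sees only $A^n$ and chooses actions $B^n$. Cuff and Zhao showed that, for finite alphabets and non-causal controllers, a joint distribution with the correct source marginal is achievable as an empirical distribution exactly when $H(A)\geq I(X;A,B)$. We give a short proof whose only outside ingredient is the weak law of large numbers. The second controller is built greedily, one reply at a time, and is analyzed by noting that the gains add up to at most one. There is no random codebook and no decoding step. The proof includes the case of equality and gives an exponential strong converse. The same greedy lemma also yields their theorem for a strictly causal second controller.
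\end{abstract}

\section{Introduction}

How can an action do its own job and also tell an observer what to do? The usual answer is to hide a message in it. The actions are restricted to a sparse codebook, which must be large enough to describe the source and small enough for the observer to identify the codeword. This is how Cuff and Zhao \cite{CZ} found the condition $H(A)\geq I(X;A,B)$ for a cascade of two non-causal controllers.

The observer, however, is never asked to identify anything. It only needs a reply to each action sequence. We therefore write down its table of replies directly, choosing each entry to serve as much as possible of the source probability not yet served. One inequality shows that little is left over.

\subsection{A Guessing Game}

The game of Gossner, Hern\'andez and Neyman \cite{GHN03,GHN06} is a helpful picture. Alice knows a random sequence, Bob does not, and both are rewarded for matching it. Her moves are her only way to inform him. Imagine that Bob may see all of her moves before making his own. Beforehand, the two go down the list of everything Alice could play. Beside each entry they write the reply that wins on the most probable set of sequences they could not yet win on. During play, Alice looks for an entry that wins, and Bob reads off its reply.

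Section~\ref{sec:noncausal} analyzes this strategy and contains the whole proof of the main theorem of \cite{CZ}. Section~\ref{sec:causal} is a supplement for the case in which Bob sees only past moves.

\section{Earlier Proofs and Related Ideas}

The proof in \cite{CZ} fixes a rate strictly between $I(X;A,B)$ and $H(A)$ and draws a random codebook of pairs $(a^n,b^n)$. It appeals to rate-distortion theory to show that the codebook covers the source, and then rules out collisions between the first halves of codewords. The case of equality needs a further argument. Achievability also follows from the hybrid-coding bound of Cuff and Schieler \cite{CS}, and Le Treust \cite{LT15} extends the theorem to side information. These routes again combine covering with packing. For strictly causal decoding over a noisy channel, \cite{LT17} gives a separate argument for equality.

The Poisson matching lemma of Li and Anantharam \cite{LA} is a general replacement for covering and packing. Applied to this problem, it would lead to a bound in terms of the same likelihood ratio that we use, by way of a shared Poisson process that must then be fixed. Our Lemma~\ref{lem:greedy} uses only the fact that a maximum is at least an average. Compared with \cite{CZ}, the rate, the random codebook, the covering theorem and the collision analysis all disappear, as do the chain rules and time-sharing variable of the converse.

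The underlying ideas are classical. Greedy code construction goes back to Feinstein \cite{Feinstein}, and comparing a greedy step with a fractional cover is the method of Johnson, Stein and Lov\'asz (see \cite{Lovasz}). Making one greedy choice from each class in turn is the locally greedy rule of Fisher, Nemhauser and Wolsey \cite{FNW}. Our converse is a standard change of measure, of the kind used for lossy compression in \cite{KV} and for rate-limited empirical coordination in \cite{MCL}. The contribution here is the use of the greedy rule on the table of replies, which we have not seen for this problem.

\section{Cascade of Controllers}

\subsection{Problem Statement}

The alphabets $\mathcal{X},\cA,\cB$ are finite, and $X_1,X_2,\dots$ are i.i.d.\ with law $p_0$. We discard source letters of probability zero. Controller~1 turns $X^n$ into $A^n\in\cA^n$, and Controller~2 turns $A^n$ into $B^n\in\cB^n$. The target is
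\[
p(x,a,b)=p_0(x)\,p(a,b|x),
\]
and all entropies are computed under $p$, in bits.

Call a triple of sequences \emph{$\epsilon$-close} if its empirical distribution is within $\epsilon$ of $p$ in total variation (half the $\ell_1$ distance). As in \cite{CPC,CZ}, the target is \emph{achievable} if for every $\epsilon>0$ there are a length $n$ and controllers for which $(X^n,A^n,B^n)$ fails to be $\epsilon$-close with probability less than $\epsilon$.

\subsection{Spare Positions}

Suppose a fraction $\theta$ of the positions is filled arbitrarily, and the others are divided into $\delta$-close blocks. The overall empirical distribution is a weighted average over these parts, so the whole triple is $(\delta+\theta)$-close. The controllers may therefore use a small fraction of the positions however they like.

\section{Non-causal Controllers}
\label{sec:noncausal}

Here the controllers are arbitrary functions,
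\[
A^n=f(X^n),\qquad B^n=g(A^n).
\]

\begin{theorem}[Cuff and Zhao \cite{CZ}]
\label{thm:main}
For finite alphabets, an i.i.d.\ source and non-causal controllers, the target $p$ is achievable if and only if
\[
H(A)\geq I(X;A,B).
\]
\end{theorem}

Both directions come from the identity
\begin{equation}
\label{eq:mean}
\mathbf{E}_p\log\frac{p_0(X)\,p(B|A)}{p(X,A,B)}=H(A)-I(X;A,B),
\end{equation}
whose two sides both equal $H(X,A,B)-H(X)-H(B|A)$.

\subsection{Achievability}

In the lemma, think of $u$ as the source, $v$ as the action, $w$ as the reply, and $s$ as the content of the spare positions.

\begin{lemma}
\label{lem:greedy}
Let $(U,V,W)$ take values in finite sets, with joint law $\mu$, and put
\[
L=\frac{\mu(U)\,\mu(W|V)}{\mu(U,V,W)}.
\]
Let $T$ be a set of triples, $S$ a nonempty finite set, and $\gamma>0$. Given a table of replies $g(v,s)$, $s\in S$, say that $u$ is \emph{served} if $(u,v,g(v,s))\in T$ for some $(v,s)$. There is a table for which
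\begin{multline}
\label{eq:greedy}
\Prob(U\text{ is not served})\leq \Prob\big((U,V,W)\notin T\big)\\
+\Prob(L<\gamma)+\frac{1}{\gamma|S|}.
\end{multline}
\end{lemma}

\begin{IEEEproof}
Visit the pairs $(v,s)$ in any order. At each one, choose $g(v,s)$ to maximize the \emph{gain}, the probability of the set of newly served $u$. These sets are disjoint, so the gains add up to at most $1$.

Let $F$ be the set of $u$ that are never served. All of $F$ was unserved when $(v,s)$ was visited, so the reply $w$ would have gained at least $\sum_{u\in F:\,(u,v,w)\in T}\mu(u)$. The actual gain is at least the average of this quantity under $\mu(w|v)$ (take any distribution if $\mu(v)=0$). Summing over $(v,s)$,
\begin{align*}
1&\geq |S|\sum_{(u,v,w)\in T,\ u\in F}\mu(u)\,\mu(w|v)\\
&\geq \gamma|S|\;\Prob\big(U\in F,\ (U,V,W)\in T,\ L\geq\gamma\big).
\end{align*}
This implies \eqref{eq:greedy}.
\end{IEEEproof}

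Now let $H(A)\geq I(X;A,B)$, fix $0<\epsilon<1$, and suppose that $|\cA|\geq2$. Split the $n$ positions into $k=n-m$ working positions followed by $m=\lceil\epsilon n/2\rceil$ spare ones. Apply the lemma with $(U,V,W)$ a block of $k$ i.i.d.\ triples drawn from $p$, with $T$ the set of $(\epsilon/4)$-close triples, and with
\[
S=\cA^m,\qquad \gamma=2^{-m/2}.
\]
Each term on the right of \eqref{eq:greedy} tends to zero as $n\to\infty$. The first does so by the law of large numbers. So does the second, because $\log L$ is a sum of $k$ i.i.d.\ terms with nonnegative mean \eqref{eq:mean}, while $\log\gamma\leq-\epsilon k/4$. The third is at most $2^{-m/2}$.

Controller~1 plays a pair $(v,s)\in\cA^n$ that serves $X^k$, or anything if there is none. Controller~2 plays $g(v,s)$ followed by $m$ fixed letters. Since $X^k$ has the law of $U$, it is served with probability tending to one. The result is then $(\epsilon/4+m/n)$-close, hence $\epsilon$-close for large $n$.

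If $|\cA|=1$, the condition says that $X$ and $B$ are independent under $p$. An i.i.d.\ sequence $B^n$ independent of the source then succeeds for large $n$, by the law of large numbers, and so does some fixed value of it. \hfill$\blacksquare$

\subsection{Converse}
\label{sec:converse}

Let $H(A)<I(X;A,B)$. Mix $p$ with a little of the uniform distribution to get a strictly positive $q$, and put
\[
\ell(x,a,b)=\log\frac{p_0(x)}{q(a)\,q(x|a,b)}.
\]
As $q\to p$, the mean $\mathbf{E}_p\,\ell$ tends to \eqref{eq:mean}, so we can fix $q$ with $\mathbf{E}_p\,\ell<0$. Since $\ell$ is bounded, there are $\eta,c>0$ such that $\ell$ has average at most $-c$ along every $\eta$-close triple. For such a triple, with $q$ extended to sequences as a product,
\[
p_0(x^n)\leq2^{-cn}\,q(a^n)\,q(x^n|a^n,b^n).
\]
Sum this over the $x^n$ on which the controllers produce an $\eta$-close triple, and enlarge the sum to all pairs $(x^n,a^n)$:
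\begin{align}
\Prob(\eta\text{-close})&\leq2^{-cn}\sum_{a^n}q(a^n)\sum_{x^n}q\big(x^n|a^n,g(a^n)\big)\nonumber\\
&=2^{-cn}.\label{eq:strong}
\end{align}
This holds for every $n\geq1$ and all controllers, so the requirement for achievability fails at $\epsilon=\min\{\eta,1-2^{-c}\}$. \hfill$\blacksquare$

\section{One Causal Controller}
\label{sec:causal}

In the original guessing game Bob must move before he sees Alice's current action. The corresponding controllers are
\[
A^n=f(X^n),\qquad B_i=g_i(A^{i-1}).
\]

\begin{theorem}[Cuff and Zhao \cite{CZ}]
\label{thm:causal}
For finite alphabets and an i.i.d.\ source, with Controller~1 non-causal and Controller~2 strictly causal, the target $p$ is achievable if and only if
\[
H(A|X,B)\geq I(X;B).
\]
\end{theorem}

\subsection{Achievability}

We keep the block structure of \cite{GHN06,CZ} and replace the codebook and bins by Lemma~\ref{lem:greedy}. The case $|\cA|=1$ is as before, so let $|\cA|\geq2$. Fix $0<\epsilon<1$ and positive integers $d$ and $J$ with $2^d\geq|\cB|$ and $J\geq4d/\epsilon$.

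Time consists of a preamble of length $dk$ and then $J$ blocks. Each block has $k$ working positions followed by $m=\lceil\epsilon k/4\rceil$ spare ones. Bold letters denote words of length $k$, and $\mathbf{x}_j$ is the source in the working positions of block $j$. Controller~1 spells out a word $\mathbf{b}_1$ in the preamble and plays $(\mathbf{a}_j,s_j)$ in block $j$. Controller~2 plays $\mathbf{b}_j$ in the working positions of block $j$, where $\mathbf{b}_{j+1}=g^{(j)}(\mathbf{a}_j,s_j)$, and a fixed letter elsewhere. This is strictly causal.

We design the tables $g^{(j)}$ backward, together with sets $E_j$ of tuples $(\mathbf{b}_j,\mathbf{x}_j,\dots,\mathbf{x}_J)$ from which Controller~1 can make the working parts of blocks $j,\dots,J$ all $(\epsilon/4)$-close. For the design, let $(\mathbf{X}_j,\mathbf{A}_j,\mathbf{B}_j)$, $1\leq j\leq J$, be independent blocks of $k$ i.i.d.\ triples drawn from $p$, and put
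\[
e_j=\Prob\big((\mathbf{B}_j,\mathbf{X}_j,\dots,\mathbf{X}_J)\notin E_j\big).
\]
Let $E_J$ consist of the pairs $(\mathbf{b}_J,\mathbf{x}_J)$ that some $\mathbf{a}_J$ completes to an $(\epsilon/4)$-close triple. Then $e_J\to0$ as $k\to\infty$, by the law of large numbers.

Given $E_{j+1}$, apply the lemma with $S=\cA^m$, $\gamma=2^{-m/2}$ and
\[
U=(\mathbf{B}_j,\mathbf{X}_j,\dots,\mathbf{X}_J),\quad V=\mathbf{A}_j,\quad W=\mathbf{B}_{j+1}.
\]
Take $T$ to be the condition that $(\mathbf{x}_j,\mathbf{a}_j,\mathbf{b}_j)$ is $(\epsilon/4)$-close and $(\mathbf{b}_{j+1},\mathbf{x}_{j+1},\dots,\mathbf{x}_J)\in E_{j+1}$. Let $g^{(j)}$ be the resulting table and $E_j$ the set it serves. By independence of the blocks,
\[
L=\frac{p(\mathbf{B}_{j+1})}{p(\mathbf{A}_j|\mathbf{X}_j,\mathbf{B}_j)\,p(\mathbf{B}_{j+1}|\mathbf{X}_{j+1})}.
\]
Thus $\log L$ is a sum of $k$ i.i.d.\ terms with mean $H(A|X,B)-I(X;B)\geq0$, while $\log\gamma\leq-\epsilon k/8$. The law of large numbers and \eqref{eq:greedy} give $e_j\leq e_{j+1}+o(1)$. Since $J$ is fixed, $e_1\to0$.

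With probability at least $1-e_1$, the source therefore admits a word $\mathbf{b}_1$ with $(\mathbf{b}_1,\mathbf{x}_1,\dots,\mathbf{x}_J)\in E_1$. Controller~1 announces it and then plays, block by block, the actions that witness membership in $E_1,\dots,E_J$. The non-working positions make up a fraction at most $d/J+m/k\leq\epsilon/2+1/k$, so the result is $\epsilon$-close for large $k$. \hfill$\blacksquare$

\subsection{Converse}

Repeat Section~\ref{sec:converse} with $q(x,a|b)$ in place of $q(a)\,q(x|a,b)$. As $q\to p$, the mean of $\ell$ now tends to
\[
H(X,A|B)-H(X)=H(A|X,B)-I(X;B).
\]
The sum in \eqref{eq:strong} becomes
\begin{equation}
\label{eq:causalsum}
\sum_{x^n,a^n}\prod_{i=1}^n q\big(x_i,a_i\,|\,g_i(a^{i-1})\big)=1,
\end{equation}
as one sees by summing out $(x_n,a_n)$, then $(x_{n-1},a_{n-1})$, and so on. The rest is unchanged. \hfill$\blacksquare$

\section{Further Extensions}

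Bound \eqref{eq:strong} is an exponential strong converse for both theorems. When the relevant condition fails, the probability of coming within a fixed small distance of the target decays exponentially in $n$. Conditioning shows that this remains true if the controllers use private or shared randomness independent of the source.

Identity \eqref{eq:causalsum} still holds if $g_i$ also depends on $x^{i-1}$. This recovers the observation in \cite{CZ} that showing Bob the past source letters does not help him. We do not treat the other combinations of delays tabulated there.

\end{document}
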